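# Missing Change-points with Lasso: the Price of a One-step Stopping Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case accuracy in Gaussian white noise of Cachalot, the change-point method of Harchaoui and Lévy-Leduc. The method lists candidates with the Lasso, prunes them by dynamic programming, and stops when one more change-point no longer pays. For each large $n$ we construct a bounded signal with six unevenly spaced change-points on which, with probability tending to one, every list length and every stopping threshold give a mean squared error of at least $n^{-2/3}$, up to logarithmic factors. This exponent is attained. We then prove that the optimal segmentation cost is always convex in the number of change-points, up to a shift by one. As a consequence, a rule that looks two steps ahead has error $O(\log n/n)$ on our example with a short list, and on every signal with a bounded number of change-points with the full list.

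## 1 Introduction

Long noisy signals are often segmented in two stages: a cheap method proposes candidate change-points, and an exact method chooses among them. An early instance is the Cachalot algorithm of [8]. It keeps the first $K_{\max}$ locations on the Lasso path and computes the least residual sum of squares $J(k)$ achievable with $k$ of them. It then selects the first $k\ge1$ such that $J(k+1)/J(k)\ge 1-\nu$.

For a bounded number of bounded jumps, the guarantee in [8] is a mean squared error of order $\sqrt{\log n/n}$, and it concerns the Lasso stage only. The minimax rate is $\log n/n$ [6]. One could hope that the complete algorithm closes this gap: it removes the shrinkage of the Lasso, it can discard false candidates, and for $K_{\max}=n-1$ it computes the exact least-squares segmentations.

We show that the complete algorithm raises the exponent from $1/2$ to $2/3$ and no further. The lower bound holds for all $(K_{\max},\nu)$ at once, so it covers cross-validation and even tuning by someone who knows the signal. The obstacle is the stopping rule, and replacing $J(k+1)$ by $J(k+2)$ removes it.

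Section 2 contains the example and the matching upper bound. Section 3 establishes the shifted convexity of $J$ and analyzes the two-step rule. Earlier work is discussed in Section 4, and the rates are compared in Section 5.

## 2 Theoretical approach

### 2.1 Framework

We observe $Y=\mu+\sigma\varepsilon\in\mathbb R^n$, where the $\varepsilon_i$ are independent standard Gaussian variables. All the procedures below are scale equivariant, so we take $\sigma=1$ in the lemmas and proofs.

An interval is a set $I=(u,v]=\{u+1,\dots,v\}$, with endpoints $u$ and $v$. We write $x(I)=\sum_{i\in I}x_i$, $\bar x_I=x(I)/|I|$ and $\|x\|_n^2=\|x\|^2/n$. A vector $x$ jumps at $t$ if $x_t\ne x_{t+1}$. For a set of cuts $P\subset\{1,\dots,n-1\}$, let $\Pi_P$ be the orthogonal projection onto the vectors that jump only in $P$, and put
$$\mathrm{RSS}(P)=\|Y-\Pi_PY\|^2,\qquad A(P)=\|\mu-\Pi_P\mu\|^2 .$$

We use the Lasso with a free overall level, as in formulation (4) of [8]:
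$$\theta^\lambda=\operatorname*{Arg\,min}_\theta\Big\{\tfrac12\|Y-\theta\|^2+\lambda\sum_{t<n}|\theta_{t+1}-\theta_t|\Big\}.$$
Let $T(\lambda)$ be the jump set of $\theta=\theta^\lambda$, and let $Z_t=\sum_{i\le t}(\theta_i-Y_i)$. The optimality conditions give
$$|Z_t|\le\lambda,\qquad Z_t=\lambda\,\mathrm{sign}(\theta_{t+1}-\theta_t)\ \text{ for }t\in T(\lambda),\qquad (Y-\theta)((u,v])=Z_u-Z_v. \tag{1}$$

The set $T(\lambda)$ grows as $\lambda$ decreases [4]. The list $S$ consists of the first $K_{\max}$ locations to enter it. Thus, for each $\lambda$, either $S\subset T(\lambda)$ or $S\supset T(\lambda)$. For $\nu\in[0,1]$, define
$$J(k)=\min_{P\subset S,\ |P|\le k}\mathrm{RSS}(P),\qquad \hat K=\min\{k\ge1:\ J(k+1)\ge(1-\nu)J(k)\}. \tag{2}$$
The output is $\hat\mu_{K_{\max},\nu}=\Pi_PY$, where $P$ is any minimizer for $J(\hat K)$. If $\hat K>1$, then $J(\hat K)-J(\hat K+1)\le\nu J(1)<J(1)-J(2)$. Hence, whatever $\nu$,
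$$J(\hat K)-J(\hat K+1)\le J(1)-J(2). \tag{3}$$

By a union bound, the event
$$\mathcal E=\{\varepsilon(I)^2\le 6|I|\log n\text{ for all intervals }I\}$$
has probability at least $1-1/n$. We need two facts about the Lasso. The first one locates its jumps.

**Lemma 1.** *Let $0\le a<e<b\le n$ and $0\le d<\min(e-a,b-e)$ be integers, and let $\delta\min(e-a,b-e)>8\lambda$. Assume that, for some $\gamma$, $\mu\le\gamma-\delta/2$ on one of $(a,e]$, $(e,b]$ and $\mu\ge\gamma+\delta/2$ on the other. Assume also that $|\varepsilon(I)|\le\delta|I|/4$ for every interval with endpoint $e$ and length greater than $d$. Then $T(\lambda)$ has a point within $d$ of $e$.*

*Proof.* Otherwise $\theta$ is constant on $(e-d-1,e+d+1]$. Reversing time and changing signs if needed, we may assume that this constant is at least $\gamma$ and that $\mu\le\gamma-\delta/2$ on $(a,e]$. Let $u\ge a$ be the smallest integer such that $\theta\ge\gamma$ on $I=(u,e]$. Then $|I|>d$, so
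$$Z_e-Z_u=\theta(I)-Y(I)\ge\delta|I|/4>0 .$$
If $u>a$, then $Z_u=\lambda$, which contradicts (1). If $u=a$, then $\delta|I|/4>2\lambda$, which also contradicts (1). $\square$

The second one counts them.

**Lemma 2.** *If $\mu$ has at most $K$ jumps and $\lambda^2\ge6\log n$, then*
$$\mathbb E\big[|T(\lambda)|\,\mathbf 1_{\mathcal E}\big]\le2(1+\log n)\big(K+1+12\,n\log n/\lambda^2\big).$$

*Proof.* Divide the constant segments of $\mu$ into cells of length at most $\lambda^2/(6\log n)$. This takes at most $K+1+12n\log n/\lambda^2$ cells. In a cell $(a,b]$, put $W_x=\varepsilon((a,x])$ and $F=W+Z$. On $\mathcal E$, the oscillation of $W$ is at most $\lambda$. The slopes of $F$ are the $\theta_x-\mu_x$.

Let $a<t<b$ be an upward jump of $\theta$, and let $s$ lie between the two slopes of $F$ at $t$. Let $y$ be the next downward jump, or $b$ if there is none before $b$. Since $F$ is convex on $[t,y]$,
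$$W_x-W_t\ge s(x-t)+\lambda-Z_x\ge s(x-t),\qquad t\le x\le y .$$
If $y<b$, then $Z_y=-\lambda$, so $s(y-t)\le-\lambda$. Thus $s(x-t)\le-\lambda\le W_x-W_t$ for $y<x\le b$ as well. The same argument applies to the left of $t$. Hence $t$ is a vertex of the convex minorant of $W$.

Likewise, downward jumps are vertices of the concave majorant. For a walk of $j$ i.i.d. continuous steps, each of these envelopes has on average $1+1/2+\dots+1/j$ linear pieces [17]. Summing over cells, right endpoints included, gives the bound. $\square$

### 2.2 Main results

For $2\le B\le n^{1/4}$, set
$$q=\lceil16\log\log n\rceil,\qquad m=1000q,\qquad \ell=\lceil(n/B^4)^{1/3}\rceil,\qquad N=(nB^2)^{1/3}.$$
Our example has the change-points
$$\tau_1=\lfloor n/4\rfloor,\quad\tau_2=\lfloor n/2\rfloor,\quad\tau_3=\tau_2+m,\quad\tau_4=\tau_3+\lceil\sqrt n\rceil,\quad\tau_5=\lfloor3n/4\rfloor,\quad\tau_6=\tau_5+\ell ,$$
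and the successive levels of $\mu/\sigma$ are
$$-1,\quad0,\quad1,\quad2,\quad0,\quad B,\quad0. \tag{4}$$

Each part has a role. The step at $\tau_1$ takes the first cut. The plateau $(\tau_3,\tau_4]$ is too short to be seen by one further cut, so $J(1)-J(2)$ is small. The ledge $(\tau_2,\tau_3]$ prevents the rule from stopping at an accurate fit when the list is long. The peak $(\tau_5,\tau_6]$ is lost when the list is short.

The first proposition shows that no tuning handles all of these together.

**Proposition 1.** *There is an absolute constant $C$ such that, for the signal (4), with probability tending to one uniformly in $B\in[2,n^{1/4}]$,*
$$\min_{K_{\max},\,\nu}\|\hat\mu_{K_{\max},\nu}-\mu\|_n^2\ \ge\ \frac{\sigma^2}{(\log n)^{C}}\Big(\frac Bn\Big)^{2/3}
\qquad\text{and}\qquad
\min_{\nu}\|\hat\mu_{n-1,\nu}-\mu\|_n^2\ \ge\ \frac{\sigma^2}{4\sqrt n}.$$

*Proof.* Throughout, $n$ exceeds an absolute constant. Put $\Lambda=2B\ell$, $d=16q$ and $z=150\sqrt q$. The definitions give
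$$n^{1/3}\le N\le\sqrt n,\qquad N\le B^2\ell\le2N,\qquad 2n^{1/4}\le\Lambda\le4n^{1/3},\qquad\Lambda^2\le16n/N .$$
Write $\mu=\mu^0+\xi$ with $\mu^0=-\mathbf 1_{(0,\tau_1]}$. Then $\xi\ge0$ is supported in $(\tau_2,\tau_6]$, its sum is at most $3\sqrt n$, and $\|\xi\|^2\le7\sqrt n$.

Call *anchors* the points $0$, $n$ and the integers within $\log^2n$ of $\tau_1$ or $\tau_2$. They include all integers within $m$ of $\tau_3$. Let
$$\mathcal F=\{\varepsilon(I)^2\le q|I|\text{ for every interval having an anchor as an endpoint}\}.$$
For a given anchor and direction, the Gaussian maximal inequality bounds the probability of a violation with $2^r\le|I|<2^{r+1}$ by $2e^{-q/4}$. Hence $\mathbb P(\mathcal F^c)=O(e^{-q/4}\log^3n)\to0$. We work on $\mathcal E\cap\mathcal F$.

For $\log n\le R\le\sqrt n/4$, say that a list $S$ is *$R$-rich* if it contains

- a point within $d$ of each of $\tau_1,\tau_2,\tau_3$, and
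- the endpoints of at least $4R$ disjoint intervals $I\subset(\tau_1,\tau_2]$ with $\varepsilon(I)\ge z\sqrt{|I|}$.

Steps 1 and 2 show that every $R$-rich list gives a squared error of at least $R$, whatever $\nu$.

**Step 1: for an $R$-rich list, $J(1)-J(2)\le32q$.** Let $\eta=Y-\mu^0=\xi+\varepsilon$. Moving the jump of $\mu^0$ to a point of $S$ within $d$ of $\tau_1$ gives
$$J(1)\le\|\eta\|^2+d+2\sqrt{qd}=\|\eta\|^2+24q .$$

Now let $f$ be any vector with at most two jumps, and put $w=f-\mu^0$. These jumps and $\tau_1$ delimit at most four intervals, on each of which $w$ is constant. Let $G$ be the sum of $\eta(I)^2/|I|$ over them. By the Cauchy-Schwarz inequality,
$$\|Y-f\|^2-\|\eta\|^2\ge\|w\|^2-2\|w\|\sqrt G .$$
The right side is at least $-G$, and it is nonnegative if $\|w\|^2\ge4G$. Let $r$ be the distance from $\tau_1$ to the nearest jump of $f$, with $r=\infty$ if $f$ is constant.

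If $r\ge n/5$, then $\|w\|^2\ge n/10$, while $G\le2\|\xi\|^2+48\log n$. So $\|w\|^2\ge4G$.

If $r<n/5$, let $u$ be that nearest jump. Each interval has an endpoint in $\{0,\tau_1,u,n\}$, and these points are at distance at least $n/25$ from the support of $\xi$. Hence $\xi(I)\le15\sqrt{|I|}$ for each interval. Two cases remain.

- If $r>\log^2n$, then $\|w\|^2\ge r/2$ and $G\le4(15+\sqrt{6\log n})^2$, so again $\|w\|^2\ge4G$.
- If $r\le\log^2n$, then $u$ is an anchor and $G\le4(15+\sqrt q)^2\le8q$.

Therefore $J(2)\ge\|\eta\|^2-8q$, which proves the claim.

**Step 2: for an $R$-rich list, if $P$ attains $J(k)$ and $f=\Pi_PY$ satisfies $\|f-\mu\|^2<R$, then $J(k)-J(k+1)>32q$.**

*First case: for some $e\in\{\tau_2,\tau_3\}$, no cut of $P$ is at distance less than $m/2$ from $e$.* Let $(x,y]$ be the segment of $P$ containing $e$, let $c$ be the value of $f$ on it, and put $\gamma=(\mu_e+\mu_{e+1})/2\le3/2$. Choose $s\in S$ within $d$ of $e$. Both $(x,s]$ and $(s,y]$ have length at least $484q$. Adding the cut $s$ lowers the RSS by the sum of $|I|(\bar Y_I-c)^2$ over these two intervals.

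If $c\ge\gamma$, take $I=(x,s]$. Since $\mu\le\gamma-1/2$ on $(0,e]$ and $s$ is an anchor,
$$\bar Y_I\le\gamma-\tfrac12+\frac d{|I|}+\sqrt{\frac q{|I|}}\le\gamma-0.4 .$$
If $c<\gamma$, then $y<\tau_4$, because otherwise the plateau alone contributes at least $\sqrt n/4\ge R$ to $\|f-\mu\|^2$. Since $\mu\ge\gamma+1/2$ on $(e,\tau_4]$, the same computation gives $\bar Y_I\ge\gamma+0.4$ for $I=(s,y]$. Either way, the gain is at least $0.16\cdot484q>32q$.

*Second case: $P$ has a cut at distance less than $m/2$ from each of $\tau_2$ and $\tau_3$.* Then $P$ has two consecutive cuts $u<v$ between $\tau_2-m/2$ and $\tau_3+m/2$. Let $I$ be the segment ending at $u$, let $I'=(u,v]$, and put $f'=\Pi_{P\setminus\{u\}}Y$. On $I\cup I'$ we have $-1\le\mu\le2$. Also $u$ is an anchor and $|I'|\le2m$. Thus
$$\|f-f'\|=\sqrt{\frac{|I||I'|}{|I|+|I'|}}\;|\bar Y_I-\bar Y_{I'}|\le3\sqrt{2m}+2\sqrt q\le140\sqrt q .$$
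It follows that $\|Y-f'\|^2\le J(k)+140^2q$ and, since $R\ge\log n$, that $\|f'-\mu\|^2\le4R$.

The signal vanishes on the disjoint intervals provided by richness, and there are at least $4R$ of them. So one of them, say $I''$, satisfies $\sum_{i\in I''}(f'_i)^2\le1$. Then $(Y-f')(I'')\ge(z-1)\sqrt{|I''|}$. Adding a suitable constant to $f'$ on $I''$ therefore lowers its RSS by at least $(z-1)^2\ge149^2q$. The resulting vector has at most $(k-1)+2$ jumps, all in $S$. Hence $J(k)-J(k+1)\ge(149^2-140^2)q>32q$.

Steps 1 and 2, together with (3), give
$$S\text{ is }R\text{-rich}\quad\Longrightarrow\quad\|\hat\mu_{K_{\max},\nu}-\mu\|^2\ge R\ \text{ for every }\nu. \tag{5}$$

**Step 3: long lists are rich.** Apply Lemma 1 with $a=0$, $b=\tau_4$, $\delta=1$ and $\lambda=\Lambda$. It shows that $T(\Lambda)$ has a point within $d$ of each of $\tau_1,\tau_2,\tau_3$.

Put $h=\lceil\Lambda^2\rceil$, $p=\lceil\log^2n\rceil$, $D=2ph$ and $H=pD$. Suppose that $\theta^\Lambda$ is constant on an interval of length $D$ in $(\tau_1,\tau_2]$, and divide that interval into $p$ pairs $(I,I')$ of intervals of length $h$. By (1), every pair satisfies $|\varepsilon(I)-\varepsilon(I')|\le4\Lambda$. For a given interval, this has probability at most $\mathbb P(|\varepsilon_1|\le2\sqrt2)^p=o(1/n)$. So, with probability tending to one, $\theta^\Lambda$ jumps inside every such interval.

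The segment $(\tau_1,\tau_2]$ contains at least $n/(5H)$ disjoint blocks of length $H$. Independently, each has a noise sum of at least $(z+1)\sqrt H$ with probability at least $e^{-z^2}$. Now $H=O(n\log^4n/N)$ and $z^2=O(\log\log n)$. Thus, for a large absolute constant $C$ and $R=N(\log n)^{-C}$, the expected number of such blocks is at least $8R$. By Chebyshev's inequality, there are at least $4R$ of them with probability tending to one.

Trim each of these blocks by at most $D$ on both sides, so that its endpoints lie in $T(\Lambda)$. This changes its noise sum by at most $2\sqrt{6D\log n}\le\sqrt H$. Hence every list containing $T(\Lambda)$ is $R$-rich.

**Step 4: short lists lose the peak.** Let $\theta=\theta^\Lambda$, and let $I_0$ be the set of integers in $(5n/8,7n/8]$. For every interval $I\subset I_0$,
$$|Y(I)|\le\Lambda/2+\sqrt{6|I|\log n}\le\Lambda+|I|/8. \tag{6}$$

We first show that $|\theta_i|<1/4$ when $|i-\tau_5|\le n/16$. Suppose that $\theta_i\ge1/4$, and let $I=(u,v]\ni i$ be the maximal subinterval of $I_0$ on which $\theta\ge1/4$. By (1) and (6), $|I|/4\le3\Lambda+|I|/8$, so $|I|\le24\Lambda$ and $I$ does not reach the ends of $I_0$. Then $Z_u=\Lambda$ and $Z_v=-\Lambda$, so $Y(I)\ge|I|/4+2\Lambda$. This contradicts (6). The case $\theta_i\le-1/4$ is symmetric.

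Now let $P\subset T(\Lambda)$, and let $I=(u,v]$ be a segment of $P$ meeting the peak. If $|I|\ge n/20$, then $Y(I)\le3\sqrt n+\sqrt{6|I|\log n}\le|I|$. Otherwise $|\theta|<1/4$ on $I$, and $Z_u-Z_v\in\{0,\pm2\Lambda\}$.

- If $Z_u-Z_v\le0$, then $Y(I)\le|I|/4$ by (1).
- If $Z_u-Z_v=2\Lambda$, then (1) and (6) give $2\Lambda\le\Lambda+3|I|/8$, and (6) then gives $Y(I)\le|I|/2$.

Thus $\Pi_PY\le1\le B/2$ on the peak, and $\|\Pi_PY-\mu\|^2\ge B^2\ell/4\ge N/4$.

**Conclusion.** Every Lasso list contains $T(\Lambda)$ or is contained in it. The first bound therefore follows from (5) and Steps 3 and 4, since $N/n=(B/n)^{2/3}$.

For the second bound, with probability tending to one at least $\sqrt n$ indices $i\in(\tau_1,\tau_2]$ satisfy $\varepsilon_i\ge z$. The full list is then $(\sqrt n/4)$-rich, and (5) applies. $\square$

The next proposition shows that the first bound is sharp up to logarithmic factors, for every $B$, and that a deterministic tuning attains it.

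**Proposition 2.** *Fix $K$. Let $2\le B\le\infty$, $B_*=\min(B,n^{1/4})$ and $N=(nB_*^2)^{1/3}$. Take $K_{\max}=\lceil N\log^3n\rceil$ and $\nu=0$. Uniformly over signals with at most $K$ jumps, each of size at most $B\sigma$, with probability tending to one,*
$$\|\hat\mu_{K_{\max},0}-\mu\|_n^2\le C_K\,\sigma^2\Big(\frac{B_*}n\Big)^{2/3}\log^4n ,$$
*where $C_K$ depends only on $K$.*

*Proof.* Let $\lambda=(n/B_*)^{1/3}$, so that $n/\lambda^2=N$. By Lemma 2 and Markov's inequality, with probability tending to one $\mathcal E$ holds and $S\supset T(\lambda)$. Almost surely every added cut lowers the RSS, so the output is $\Pi_SY$. Its squared error is
$$A(S)+\|\Pi_S\varepsilon\|^2\le A(T(\lambda))+6(K_{\max}+1)\log n .$$

To bound $A(T(\lambda))$, define $g$ on each segment of $\theta^\lambda$ as follows. If $\mu$ is constant there, put $g=\mu$. Otherwise, let $g$ be $\theta^\lambda$ clipped to $[\min\mu,\max\mu]$.

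The segments of the second kind split into at most $2K$ intervals $I$ on which $\mu$ is constant. On such an interval, $x=|g-\mu|$ satisfies $x\le KB$ and, by (1), $|I|x\le2\lambda+\sqrt{6|I|\log n}$. So either $|I|x^2\le24\log n$, or $|I|x\le4\lambda$ and then $|I|x^2\le4\lambda\min(KB,4\lambda)$. We have $\lambda B=N$ if $B\le n^{1/4}$, and $\lambda^2=N$ otherwise. Hence $A(T(\lambda))\le\|g-\mu\|^2=O_K(N)$. $\square$

## 3 Practical approach

Proposition 1 exploits the fact that a small gain $J(k)-J(k+1)$ says nothing about later gains. We now show that two consecutive gains control all later ones, and we modify the algorithm accordingly.

**Shape of the dynamic programming cost.** The following result is deterministic. It uses only that the cost is a sum over segments and does not increase when a segment is split. It therefore also covers the usual likelihood and kernel costs.

**Proposition 3.** *For any data, any nonempty list $S$ and any integers $0\le k<j\le l$,*
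$$J(j)+J(k+l+1-j)\le J(k)+J(l). \tag{7}$$
*Consequently, with $\check J$ the greatest convex minorant of $J$, for all $l>k\ge0$,*
$$J(l-1)-J(l)\le J(k)-J(k+2)\qquad\text{and}\qquad J(k+1)\le\check J(k)\le J(k). \tag{8}$$

*Proof.* Let $P$ and $Q$ attain $J(k)$ and $J(l)$. Adding or repeating points of $S$ if needed, regard them as multisets of sizes exactly $k$ and $l$. Merge them into a sequence $x_1\le\dots\le x_{k+l}$, each term labelled by its origin.

Let $c_i$ be the number of $P$-terms among the first $i$ terms plus the number of $Q$-terms among the others. This count goes from $c_0=l$ to $c_{k+l}=k$ by steps $\pm1$. So there is an $i$ with $c_{i-1}=j$ and $c_i=j-1$, and $x_i$ is then a $Q$-term.

Let $P'$ consist of the $P$-terms before position $i$, the point $x_i$, and the $Q$-terms after position $i$. Define $Q'$ in the same way with the labels exchanged. They have $j$ and $k+l+1-j$ terms respectively. Both cut at $x_i$, so
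$$\mathrm{RSS}(P')+\mathrm{RSS}(Q')=\mathrm{RSS}(P\cup\{x_i\})+\mathrm{RSS}(Q)\le J(k)+J(l).$$
This proves (7).

The first part of (8) is the case $j=k+2$ when $l\ge k+2$, and follows from monotonicity when $l=k+1$. The second part is clear if $\check J(k)=J(k)$. Otherwise, let $k_1<k<k_2$ be the neighbouring points at which $\check J=J$. Since $\check J$ is affine between them, (7) gives
$$J(k+1)\le\check J(k_1)+\check J(k_2)-\check J(k_1+k_2-k)=\check J(k).\qquad\square$$

The first part of (8) is sharp. For $Y=(0,\dots,0,1,-1,0,\dots,0)$, with the nonzero pair in the middle and the full list, $(J(0),J(1),J(2),J(3))\to(2,2,1,0)$. The third gain is thus asymptotically the sum of the first two, and no constant multiple of the first gain bounds it.

**Selecting the number of change-points.** Only the last step of Cachalot needs to change.

---

**Two-step algorithm**

**Input.** Observations $Y$, list length $K_{\max}$, threshold $\nu$.

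**Processing.**

1. Compute the list $S$ and the costs $J(k)$ as in (2).
2. Set $\tilde K=\min\{k\ge1:\ J(k+2)\ge(1-\nu)J(k)\}$.

**Output.** A minimizer $\tilde P$ for $J(\tilde K)$, and $\tilde\mu=\Pi_{\tilde P}Y$.

---

This rule does not use $\sigma$. It competes with every subset of the list that is not too large, however the list was produced.

**Proposition 4.** *Let $\nu=240\log n/n$. There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$ and every $\mu\in\mathbb R^n$, with probability at least $1-2/n$, simultaneously for all nonempty lists $S$,*
$$\|\tilde\mu-\mu\|^2\le C\min_{P\subset S,\ |P|\le1/(2\nu)}\big\{A(P)+\sigma^2(|P|+1)\log n\big\}.$$

*Proof.* Put $V(P)=6(|P|+1)\log n$. With probability at least $1-2/n$, we have $n/2\le\|\varepsilon\|^2\le2n$ and, for all $P$,
$$\|\Pi_P\varepsilon\|^2\le V(P),\qquad\langle\varepsilon,\mu-\Pi_P\mu\rangle^2\le A(P)V(P).$$
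Indeed, the first of these inequalities holds on $\mathcal E$, and the second fails for some $P$ with probability at most $\sum_{p\ge0}n^pn^{-3(p+1)}$. Expanding the square then gives
$$\|\varepsilon\|^2+A(P)/2-3V(P)\le\mathrm{RSS}(P)\le\|\varepsilon\|^2+2A(P)+V(P). \tag{9}$$

Fix $P\subset S$ with $j=|P|\le1/(2\nu)$, and put $U=A(P)+V(P)$. By (9), $J(j)\le\|\varepsilon\|^2+2U$. If $\tilde K<j$, then (8) gives $J(\tilde K)-J(j)\le j\nu J(\tilde K)$. If $\tilde K\ge j$, then $J(\tilde K)\le J(j)$. In both cases,
$$J(\tilde K)\le(1+2j\nu)J(j)\le\|\varepsilon\|^2+164U. \tag{10}$$

Let $k=\lceil U/\log n\rceil\ge6(j+1)$. If $57k\log n>n/4$, then $n=O(U)$, and (10) gives $\|\tilde\mu-\mu\|^2\le2J(\tilde K)+2\|\varepsilon\|^2=O(U)$.

Otherwise, (9) gives
$$J(k)\le\|\varepsilon\|^2+2k\log n,\qquad J(3k)\ge\|\varepsilon\|^2-57k\log n\ge n/4 .$$
If $\tilde K\ge3k$, each of the $k$ double steps from $k$ to $3k$ would lower $J$ by more than $\nu n/4=60\log n$. This contradicts the last display. So $\tilde K<3k$ and $V(\tilde P)=O(U)$. By (9) and (10), $A(\tilde P)=O(U)$ as well. Finally, $\|\tilde\mu-\mu\|^2\le A(\tilde P)+V(\tilde P)$. $\square$

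With the full list, every signal with $K\le n/(480\log n)$ change-points is therefore estimated with mean squared error $O(\sigma^2(K+1)\log n/n)$. On our example, the short list of Proposition 2 is already enough.

**Proposition 5.** *For the signal (4), take $K_{\max}=\lceil N\log^3n\rceil$ and $\nu=240\log n/n$. With probability tending to one, $\|\tilde\mu-\mu\|_n^2\le C\sigma^2\log n/n$ for an absolute constant $C$.*

*Proof.* Let $\lambda=B\ell/16$, so that $n/\lambda^2\le256N$. By Lemma 2, with probability tending to one, $\mathcal E\cap\mathcal F$ holds and $S\supset T(\lambda)\supset T(\Lambda)$. By Step 3, $S$ has points within $16q$ of $\tau_1,\tau_2,\tau_3$.

At each of $\tau_4,\tau_5,\tau_6$, the jump size $\delta$ and the length $L$ of either adjacent segment satisfy $\delta L\ge B\ell>8\lambda$ and $\delta^2L\ge N$. Lemma 1 then gives a point of $S$ within $\lfloor96\log n/\delta^2\rfloor$. Moving the six jumps of $\mu$ to these points shows that some $P\subset S$ with $|P|\le6$ has $A(P)=O(\log n)$. Proposition 4 concludes the proof. $\square$

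The effect behind (3) is already visible in the toy example of [8]. There the ratios $J(k+1)/J(k)$ for $k=1,2,3$ are $0.84$, $0.70$ and $0.82$, so no threshold selects two or three change-points. This is harmless because the true number is four. In Proposition 1, every accurate model is out of reach in this way.

## 4 Discussion

The Lasso fit itself is well understood. It attains the rate $n^{-2/3}$ on signals of bounded variation [15], so Proposition 1 says that the later stages of Cachalot bring no polynomial gain in the worst case. Faster rates and localization results hold under spacing conditions [9] [14] [7] [19], and Lemma 1 is an argument of that familiar kind.

The closest lower bound that we know is due to Fan and Guan [3]. They show that, for deterministic $\lambda$ and unbounded jumps, the worst-case risk of $\theta^\lambda$ is at least $n^{-1/2}$ up to logarithmic factors. The conflict used in Steps 3 and 4, between losing a short peak and following the noise, is theirs. Their bound does not apply after refitting and pruning, and Proposition 5 shows that good pruning can resolve this conflict. Proposition 1 shows that the ratio rule fails to resolve it, even with bounded jumps and data-dependent tuning.

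It is classical that a single split can overlook a short segment; this motivates circular and wild binary segmentation [16] [5]. One-step comparisons also underlie the sequential tests of [2]. That observation alone excludes only large thresholds. Small ones are excluded by the exchange in Step 2, where one cheap cut is traded for two cuts around a noise excursion.

For costs satisfying the Monge inequality, $J$ is convex by a path-swapping argument [1], which the proof of Proposition 3 adapts. Least-squares segmentation of unsorted data lacks this property, and linear penalties select only points at which $J$ meets its convex minorant [12] [10]. Proposition 3 bounds this defect by one change-point, under the splitting condition used for pruning in [11]. We have not found it in the literature.

Oracle inequalities like Proposition 4 are known for penalized least squares [13] [3]; see [18] for optimal detection and localization. What is new here is that a local stopping rule suffices, and that it needs exactly two steps.

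## 5 Comparison with other methods

Table 1 gathers the rates for signals with at most $K$ change-points, where $K\ge6$ is fixed and no spacing condition is imposed. Bounded jumps means jumps of size at most $B\sigma$ for a fixed $B\ge2$.

Table 1: Worst-case order of the mean squared error, in units of $\sigma^2$. The sign $\approx$ ignores logarithmic factors.

| Method | Bounded jumps | Arbitrary jumps | Source |
|---|---|---|---|
| One-step rule, full list, best $\nu$ | $\gtrsim n^{-1/2}$ | $\gtrsim n^{-1/2}$ | Prop. 1 |
| One-step rule, best $K_{\max}$ and $\nu$ | $\approx n^{-2/3}$ | $\approx n^{-1/2}$ | Props. 1, 2 |
| Two-step rule, full list | $\lesssim\log n/n$ | $\lesssim\log n/n$ | Prop. 4 |
| Penalized least squares | $\lesssim\log n/n$ | $\lesssim\log n/n$ | [13] [3] |

With the one-step rule and bounded jumps, a short Lasso list is thus polynomially more accurate in the worst case than exact dynamic programming over all locations.

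## 6 Conclusion and prospects

For a fixed number $K\ge6$ of bounded jumps in Gaussian noise, the best worst-case exponent of Cachalot is $2/3$, even with oracle tuning. Looking one step further ahead gives the exponent $1$ with the full list, because the segmentation cost is convex up to a shift by one.

These are statements about exponents. Our power of $\log n$ in Proposition 1 is very large, and the constant $240$ in Proposition 4 is not a practical calibration. The example also relies on short segments, so it says nothing against the original method on well-spaced signals. The exact logarithmic factors remain to be determined.
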